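# Disjunctive Logic Programs versus Monadic Normal Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over infinite structures, disjunction can be eliminated from logic programs by guessing an encoding of pairs. This paper asks over which structures unary auxiliary predicates are enough. The structures considered are infinite connected graphs, given by finitely many permutations and coloured by arbitrary unary predicates. Every disjunctive program, with auxiliary predicates and functions of any arity, is shown to have a normal equivalent with unary auxiliary predicates in two cases: when the graph is one-ended and nonamenable, and when it is a Cayley graph of a one-ended group with a free subsemigroup of rank two. A sharp isoperimetric condition is proved to be necessary for such a collapse. Over one-ended virtually nilpotent groups, even a program with only unary predicates and one disjunctive rule has no such translation. Hence, for infinite finitely generated groups that are linear, elementary amenable or nonamenable, the collapse holds exactly when the group is one-ended and not virtually nilpotent.

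## 1 Introduction

Disjunction in rule heads lets a logic program under the stable model semantics [Gelfond and Lifschitz, 1988; Ferraris et al., 2011] express conditions on all subsets of the domain. Zhang and Zhang [2013; 2017] proved that it can nevertheless be eliminated over infinite structures. Their normal program guesses an injection from $A\times A$ into the domain $A$, stores it in a ternary predicate, and uses it to represent clauses by elements.

This encoding relates arbitrary elements and ignores the structure on which the program runs. Suppose instead that the input is a coloured graph and that the normal program may store only a bounded number of bits at each vertex. Everything it learns about distant vertices must then be carried along the edges or through finitely many global flags. *Over which infinite graphs can every disjunctive program still be translated?* We show that the answer depends on the large-scale geometry of the graph.

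We prove three groups of results, all for inputs given by unary predicates.

Firstly, over every one-ended nonamenable graph given by finitely many permutations, normal programs with unary auxiliary predicates are as expressive as disjunctive programs with unrestricted auxiliary symbols.

Secondly, the same holds over every one-ended finitely generated group with a free subsemigroup of rank two. This includes amenable groups such as the lamplighter group, where a region can hold arbitrarily many input bits per boundary vertex.

Thirdly, we prove a sharp necessary condition. We also show that over one-ended virtually nilpotent groups, such as $\mathbb Z^2$, disjunction cannot be eliminated in this way even from a program whose predicates are all unary. Together these results settle the question for all linear, elementary amenable and nonamenable finitely generated groups.

## 2 Preliminaries

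Let $S$ be a finite set of unary function constants with an involution $s\mapsto s^{-1}$. We write $xs$ for $s(x)$, and extend this notation to words over $S$. A *frame* $\mathbb F$ is an infinite $S$-structure in which each $s$ is a permutation with inverse $s^{-1}$, and whose graph, with edges $\{x,xs\}$, is connected. Its domain $V$ is countable. Every infinite connected graph of bounded degree carries a frame, since its edges split into finitely many matchings.

The *Cayley frame* of an infinite group generated by $S$ interprets $S$ by right multiplication, and we identify the group with this frame. A *colouring* of a frame is an expansion by finitely many unary predicates.

Let $d$ be the graph distance and $B(y,t)$ the ball of radius $t$ around $y$. For $X\subseteq V$, let $\partial X$ be the set of vertices outside $X$ that have a neighbour in $X$. Given a positive integer $c$, a set $Q\subseteq V$ is *$c$-thin* if
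$$|Q\cap X|\le c\,|\partial X|\quad\text{for all finite }X\subseteq V .$$
A frame is *nonamenable* if $V$ is $c$-thin for some $c$. It is *one-ended* if deleting any finite set leaves exactly one infinite component. For groups these are the usual notions, and they do not depend on the generators.

### 2.1 Logic Programs

A *disjunctive program* $\Pi$ is a finite set of rules $\zeta_1\wedge\dots\wedge\zeta_m\to\zeta_{m+1}\vee\dots\vee\zeta_n$, with literals in the body and equality-free atoms in the head. A rule with empty head $\bot$ is a *constraint*. The program is *normal* if no head has two atoms. Predicates occurring in heads are *intensional*, and the others are *extensional*.

Given a structure $\mathbb A$, take the ground instances of rules in which all body literals other than positive intensional atoms are true, and delete those literals. The result is the *reduct* $\Pi^{\mathbb A}$. The structure is a *stable model* of $\Pi$, written $\mathbb A\models\mathrm{SM}(\Pi)$, if its true intensional atoms form a minimal model of $\Pi^{\mathbb A}$.

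Following Zhang and Zhang [2013], $\mathrm{DLP}_{\mathrm F}$ is the set of formulae $\exists\tau\,\mathrm{SM}(\Pi)$, where $\tau$ is a finite set of *auxiliary* predicates and functions. In $\mathrm{DLP}^n$, the set $\tau$ contains only predicates of arity at most $n$. In $\mathrm{NLP}^n$, the program is moreover normal.

When comparing these classes over a frame $\mathbb F$, we consider only formulae whose free constants are unary predicates and members of $S$. We write $\Sigma\le_{\mathbb F}\Lambda$ if each such formula of $\Sigma$ is equivalent to one of $\Lambda$ over all colourings of $\mathbb F$. We write $\Sigma\simeq_{\mathbb F}\Lambda$ if both directions hold.

### 2.2 $\Sigma^1_1$ Classes

An isomorphism-closed class of countably infinite structures is $\Sigma^1_1$ if its members with domain $\omega$ are defined by an existential second-order sentence that may use the successor relation. Functions are identified with their graphs. Addition and multiplication can be guessed and verified, so the sentence may use any arithmetical condition on the relations involved.

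**Lemma 1.** *The countably infinite models of a formula in $\mathrm{DLP}_{\mathrm F}$ form a $\Sigma^1_1$ class.*

*Proof.* A model $I$ of $\Pi^{\mathbb A}$ is minimal iff, for every $p\in I$, the set $\Pi^{\mathbb A}\cup\{\neg p\}\cup\{\neg q:q\notin I\}$ is unsatisfiable. By propositional compactness, this is an arithmetical condition on $\mathbb A$. ∎

## 3 Countable Structures

This section reduces every $\Sigma^1_1$ condition to unary predicates and partial injections. The injections will later be replaced by wires in the frame.

A *test* is a normal program whose intensional predicates are unary and are negated only in constraints. A structure of its extensional vocabulary *passes* the test if the least model of the other rules satisfies the constraints. This happens iff the structure expands to a stable model. Tests with disjoint intensional predicates are conjoined by taking their union.

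A *link* is a binary extensional predicate that is always interpreted as a partial injection. A *path test* is a test whose extensional vocabulary consists of unary predicates and links, and in which links occur only in *transfer rules*
$$P(x)\wedge g(x,y)\to P'(y)\qquad\text{and}\qquad P(y)\wedge g(x,y)\to P'(x).$$

*Path expressions* are built from links, their inverses and unary extensional literals, by left-to-right composition ($;$), union and star. A literal denotes a partial identity. Equivalently, a path expression is a finite automaton walking along links.

For an expression $\pi$ and a predicate $P$, put $\langle\pi\rangle P=\{x:\exists y\,(\pi(x,y)\wedge P(y))\}$. A path test derives this set using one predicate per automaton state. The rules are positive in $P$, so they may be used recursively. In particular, the domain and range of $\pi$ can be derived. Two constraints force a new extensional predicate to equal a derived set, after which the set can be negated freely.

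We say that a path test *checks* a condition if the condition holds exactly when some expansion by new unary predicates passes the test.

**Lemma 2.** *Consider structures in which a link $\sigma$ is isomorphic to the successor relation of $\omega$, and two given path expressions denote partial injections $h$ and $h'$. On these structures, a path test can check that $h=h'$.*

*Proof.* Identify the domain with $\omega$. Let $\pi$ denote a partial injection $u$. Let $\mathrm{Dom}$ be the domain of $u$ and $\mathrm{Zero}$ the complement of the range of $\sigma$. Consider the rules
$$\begin{aligned}
\mathrm{Zero}(x)&\to \mathrm{Ready}(x),\\
\mathrm{Done}(x)\wedge\sigma(x,y)&\to \mathrm{Ready}(y),\\
\mathrm{Ready}(x)\wedge\neg \mathrm{Dom}(x)&\to \mathrm{Done}(x),\\
\mathrm{Ready}(x)\wedge(\langle\pi\rangle \mathrm{Ready})(x)&\to \mathrm{Done}(x),\\
\neg \mathrm{Done}(x)&\to\bot .
\end{aligned}$$
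If $u(x)\le x$ throughout the domain of $u$, induction derives $\mathrm{Done}$ everywhere. Otherwise let $x$ be least with $u(x)>x$. Then $\mathrm{Ready}=[0,x]$ and $\mathrm{Done}=[0,x)$ are closed under the first four rules, so the test fails.

Applying this test to both $u$ and $u^{-1}$ checks that $u$ is the identity on its domain. Now take $u=h;h'^{-1}$, and also check that $h$, $h'$ and $u$ have the same domain. ∎

**Lemma 3.** *Let $\mathcal K$ be a $\Sigma^1_1$ class whose vocabulary consists of unary predicates and links. There is a path test $T$ such that a structure belongs to $\mathcal K$ iff some expansion by unary predicates and links passes $T$.*

*Proof.* Let $\exists\bar R\,\psi$ define $\mathcal K$ on $\omega$. By adding variables, we may assume that $\psi$ uses the variables $x_1,\dots,x_k$ with $k\ge2$, and that its atoms have the forms $x_i=x_j$ and $R(x_1,\dots,x_r)$. The test has four parts.

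1. *An enumeration.* Guess a total link $\sigma$. Check that at most one element lies outside its range, and that everything is reachable from such an element $o$. Then $\sigma$ is a copy of the successor relation, and Lemma 2 is available.

2. *A grid.* Guess total links $\sigma_1,\dots,\sigma_k$, and let $Z_i$ be the complement of the range of $\sigma_i$. Use Lemma 2 to check that these links commute. Check that everything is reachable from $o$ along them, that $o\in Z_i$, and that $\sigma_j(Z_i)\subseteq Z_i$ for $j\ne i$.

   The map $\bar n\mapsto\sigma_1^{n_1}\cdots\sigma_k^{n_k}(o)$ is then onto. Suppose distinct tuples $\bar n,\bar m$ have the same image. After cancellation we may assume $n_i>0=m_i$ for some $i$. The image then lies both in the range of $\sigma_i$ and in $Z_i$, which is impossible.

   So the domain is identified with $\omega^k$. The diagonal $D_{ij}=\{\bar n:n_i=n_j\}$, for $i\neq j$, is derived as the closure of $Z_i\cap Z_j$ under $\sigma_i;\sigma_j$.

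3. *A copy of the input.* Guess a total link $e$ whose range is the axis $Z_2\cap\dots\cap Z_k$, which we identify with $\omega$. Represent an $r$-ary relation $R$ on $\omega$ by the set $\hat R=R\times\omega^{k-r}$, that is, by a unary predicate invariant under $\sigma_i$ for $i>r$. Guess such a set for each input predicate and each member of $\bar R$. The successor relation is represented by $\sigma_2(D_{12})$.

   For each unary input $P$, check that $P=\langle e\rangle\hat P$. For each input link $g$, check that $\hat g$ is disjoint from $\langle\sigma_i;\sigma_i^*\rangle\hat g$ for $i=1,2$. Then $\hat g$ represents a partial injection on $\omega$, whose pullback under $e$ is denoted by
   $$e\,;\ \sigma_2^*\,;\ \hat g\,;\ (\sigma_1\cup\sigma_1^{-1})^*\,;\ D_{12}\,;\ (\sigma_2^{-1})^*\,;\ e^{-1}.$$
   Use Lemma 2 to check that this equals $g$. Thus $e$ is an isomorphism from the input onto the guessed structure on $\omega$.

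4. *Evaluation.* Guess, for each subformula of $\psi$, its set of satisfying assignments in $\omega^k$. Atoms are already represented, connectives are checked pointwise, and $\exists x_i$ is checked by $\langle(\sigma_i\cup\sigma_i^{-1})^*\rangle$. Finally, check that $\psi$ holds.

A structure that passes lies in $\mathcal K$. Conversely, every member of $\mathcal K$ is countably infinite, so all the guesses can be made correctly. ∎

## 4 Nonamenable Structures

The guessed links may join vertices that are arbitrarily far apart. We now show that, on a thin set, they can all be drawn in the graph with bounded congestion.

**Lemma 4.** *Let $Q$ be $c$-thin in a one-ended frame, and let $f$ be a partial injection on $Q$. There are walks from $x$ to $f(x)$, one for each $x$ in the domain of $f$, that together visit each vertex at most $\ell=2c|S|+3$ times.*

*Proof.* Let $B$ be finite. Form a network with an arc of capacity $1$ from the source to each vertex of $Q\cap B$, and an arc of capacity $c$ from $x$ to $xs$ for each $x\in B$ and $s\in S$. The vertices outside $B$ are sinks. A cut with source side $X\subseteq B$ has capacity at least
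$$|Q\cap(B\setminus X)|+c|\partial X|\ \ge\ |Q\cap B|.$$
An integral maximum flow therefore gives simple paths leaving $B$, one from each vertex of $Q\cap B$. Each vertex lies on at most $c|S|+1$ of them. Let $B$ exhaust $V$ and pass to a diagonal subsequence. This yields infinite simple paths $R_q$ from all $q\in Q$, with the same bound.

Now process the pairs $(x,f(x))$ one at a time. Delete the finitely many vertices on the connecting paths chosen so far. Both $R_x$ and $R_{f(x)}$ eventually stay in the unique infinite component that remains, so a simple *connecting path* joins them there. Walk out along $R_x$, across this path, and back along $R_{f(x)}$. Each ray is used at most twice, and the connecting paths are disjoint. ∎

Below, each $s\in S$ also serves as the link $y=xs$.

**Lemma 5.** *Let $\mathbb F$ be a one-ended frame and $c\ge1$. Let $\mathcal K$ be a $\Sigma^1_1$ class with unary predicates $\bar P$ and links $\bar g$. Let $\bar\pi$ be path expressions over $S$ and unary predicates that denote partial injections on a unary predicate $Q$ in every colouring. There is a test, with only unary predicates besides $S$, such that for every colouring:*

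1. *if some expansion passes the test, then $(Q,\bar P|_Q,\bar\pi)\in\mathcal K$;*
2. *if $Q$ is $c$-thin, the converse holds.*

*Proof.* Take $T$ from Lemma 3, restrict all its variables to $Q$, and check that $Q$ is nonempty. Replace the transfer rules for $\bar g$ by rules for $\bar\pi$. It remains to remove each guessed link $f$.

Call the elements of $V\times\{1,\dots,\ell\}$ *nodes*, with $\ell$ as in Lemma 4. Finitely many unary predicates describe a set of *start* nodes, a set of *end* nodes, and a set of arcs of the form $(x,i)\to(xs,j)$. Impose the following constraints:

- each node has at most one incoming arc and at most one outgoing arc;
- start nodes have no incoming arc, and end nodes have no outgoing arc;
- each vertex of $Q$ carries at most one start node and at most one end node, and other vertices carry neither.

Put $f(x)=y$ if the arcs lead from the start node over $x$ to the end node over $y$. This is always a partial injection on $Q$. It is computed by an automaton with $\ell$ states, so its transfer rules can be simulated. This gives (1).

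If $Q$ is $c$-thin, every partial injection on $Q$ arises in this way. Take the walks of Lemma 4 and assign distinct nodes to the visits to each vertex. This gives (2). ∎

**Theorem 1.** *If $\mathbb F$ is a one-ended nonamenable frame, then $\mathrm{DLP}_{\mathrm F}\simeq_{\mathbb F}\mathrm{NLP}^1$.*

*Proof.* Given $\Phi\in\mathrm{DLP}_{\mathrm F}$, apply Lemma 5 with $Q=V$, with the members of $S$ as links, and with the class of countably infinite models of $\Phi$. This class is $\Sigma^1_1$ by Lemma 1. Quantifying the new predicates of the test gives an equivalent formula in $\mathrm{NLP}^1$. ∎

## 5 Structures with Free Subsemigroups

In an amenable group the whole domain is not thin, so the input cannot be copied vertex by vertex. Instead we let the input *steer* walks. If the walks spell words of a free semigroup, their endpoints determine every bit they have passed. It then suffices to observe the walks on a thin set.

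Throughout this section, $G$ is a one-ended finitely generated group with elements $a,b$ such that distinct words over $\{a,b\}$ represent distinct elements. We may assume $a,b\in S$, because additional generators can be replaced by terms in the final program. Write $|x|=d(1,x)$.

We use one result from geometric group theory. Put $F(n)=(n+10)^{-2}$ and give the edge $\{x,y\}$ the length $F(\min(|x|,|y|))$. Let $\delta$ be the resulting path metric. The completion of $(G,\delta)$ is compact, and the added points form the *Floyd boundary* [Floyd, 1980]. Karlsson [2003] proved that a group whose Floyd boundary has more than two points contains a nonabelian free subgroup. In particular, such a group is not amenable.

**Lemma 6.** *Suppose $G$ is amenable. There is a constant $c$ with the following property. Let $T_1,T_2,\dots$ be infinite subsets of $G$, and let each of $E_1,E_2,\dots$ be a union of two finite geodesics starting at $1$. Then some infinite, connected, $c$-thin set $Q$ contains, for every $n$, a translate $p_nE_n$ with $p_n\in T_n$.*

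*Proof.* By Karlsson's theorem, the Floyd boundary has at most two points. Suppose it has two, at distance $3\varepsilon$. All but finitely many vertices are within $\varepsilon$ of one of them, and all but finitely many edges are shorter than $\varepsilon$. So a finite set separates two infinite sets, contrary to one-endedness. Hence the boundary is a single point, and $\delta(p,q)\to0$ as $|p|,|q|\to\infty$.

Fix a geodesic ray $R$ from $1$, and put $\lambda=5/4$. We construct finite sets $Q_1,Q_2,\dots$ in turn. At step $n$, let $r$ bound $|x|$ on the earlier sets. Choose $p_n\in T_n$ and $q\in R\setminus\{p_n\}$ so far out that $p_nE_n$ avoids $B(1,r)$ and $\delta(p_n,q)<F(r)/2$.

Some path from $p_n$ to $q$ then has $\sum_xF(|x|)<F(r)$, the sum being over its vertices. Choose $\eta>0$ so small that this inequality survives when each vertex is given the weight $\mathrm{wt}(x)=F(|x|)+\eta$. Let $L$ be a walk of minimum total weight from $p_n$ to $q$, which exists because $\eta>0$. Its weight is less than $F(r)$, so it avoids $B(1,r)$. Put $Q_n=L\cup p_nE_n$.

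The weights of adjacent vertices differ by a factor of at most $\lambda$. Consider the part of $L$ between its first and last visits to a ball $B(y,t)$. It could be replaced by a walk through $y$ of weight at most $(2t+1)\lambda^t\,\mathrm{wt}(y)$. Each vertex of the ball weighs at least $\lambda^{-t}\,\mathrm{wt}(y)$. By minimality,
$$|L\cap B(y,t)|\le(2t+1)\lambda^{2t}.$$

Let $Q=R\cup\bigcup_nQ_n$, which is infinite and connected. A geodesic meets $B(y,t)$ in at most $2t+1$ vertices. The values of $|x|$ on different sets $Q_n$ are disjoint, so the ball meets at most $2t+1$ of these sets. Hence $|Q\cap B(y,t)|\le4(2t+1)^2\lambda^{2t}$, and for every $y$,
$$\sum_{z\in Q}2^{-d(y,z)}\ \le\ \sum_{t\ge0}4(2t+1)^2\Big(\frac{25}{32}\Big)^t\ \le\ c$$
for an absolute constant $c$.

Finally, let $X$ be finite. From each $z\in Q\cap X$, walk by multiplying by independent uniformly random letters from $\{a,b\}$. By freeness, this walk never repeats a vertex, so it reaches $\partial X$. Also by freeness, it visits a given vertex $y$ with probability at most $2^{-d(y,z)}$. Summing over $z$ and $y\in\partial X$ gives $|Q\cap X|\le c|\partial X|$. ∎

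Next we define the steering. Let $\mathbb A$ be a colouring of any group $H$ generated by $S$, and let $P$ be one of its unary predicates. Define a map on the set $H\times\{a,b\}$ of *states* by
$$\theta_P(x,i)=(xj,\,j),\qquad\text{where } j=i\text{ if }x\notin P,\text{ and }j\ne i\text{ if }x\in P.$$
It is a permutation, since $(xj,j)$ determines $x$ and then $i$.

Given $Q\subseteq H$ and $x\in Q$, put $r^P_{ij}(x)=y$ if $(y,j)$ is the first state over $Q$ in the sequence $\theta_P(x,i),\theta_P^2(x,i),\dots$. These *return maps* are partial injections on $Q$, and they are denoted by path expressions. The *trace* $\mathrm{Tr}(\mathbb A,Q)$ is the structure on $Q$ whose links are the return maps and the restrictions to $Q\times Q$ of the members of $S$.

For $h\in H$, let $w_h$ be the shortlex-least word representing $h$. We need two properties of $Q$.

- $Q$ is *good* if it induces a nonempty connected graph and, for every $P$ and every state, both a positive and a negative power of $\theta_P$ take that state to a state over $Q$.
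- $Q$ is *rich* if, for all $h\in H$ and $s\in S$, there is a vertex $p$ from which the walks labelled $w_h$ and $w_{hs}$ both stay in $Q$.

**Lemma 7.** *Let $Q$ be good in a colouring $\mathbb A$ of $G$. Let $Q'$ be rich in a colouring $\mathbb B$, with the same vocabulary, of any group $H$ generated by $S$. If $\mathrm{Tr}(\mathbb B,Q')\cong\mathrm{Tr}(\mathbb A,Q)$, then $\mathbb B\cong\mathbb A$.*

*Proof.* Let $\varphi:Q'\to Q$ be an isomorphism of the traces. For $h\in H$, let $\alpha(h)$ be the value of $w_h$ in $G$. Given $h$ and $s$, choose $p$ by richness. Since $\varphi$ preserves the links in $S$,
$$\varphi(ph)=\varphi(p)\alpha(h),\qquad\varphi(phs)=\varphi(p)\alpha(hs),\qquad\varphi(phs)=\varphi(ph)s.$$
Thus $\alpha(hs)=\alpha(h)s$. As $\alpha(1)=1$, the map $\alpha$ is a homomorphism onto $G$. If $h\ne1$, then $\varphi(ph)\ne\varphi(p)$, so $\alpha(h)\ne1$. We may therefore identify $H$ with $G$.

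Because $Q$ is connected, $\varphi^{-1}$ is the restriction of a left translation. After translating $\mathbb B$, we may assume that $Q'=Q$ and that $\varphi$ is the identity.

Fix a predicate $P$ and a vertex $z$. By goodness, there is a segment $(x_0,i_0),\dots,(x_n,i_n)$ of a $\theta_P$-orbit in $\mathbb A$, between consecutive states over $Q$, with $z=x_t$ for some $t<n$. The return maps of $\mathbb A$ and $\mathbb B$ agree, so the orbit of $(x_0,i_0)$ in $\mathbb B$ also reaches $x_n$. The word it spells on the way represents $x_0^{-1}x_n$, and so equals $i_1\cdots i_n$ by freeness. The two segments therefore coincide. In both colourings, $z\in P$ iff $i_{t+1}\ne i_t$. Hence $\mathbb B=\mathbb A$. ∎

**Theorem 2.** *If $G$ is a one-ended finitely generated group containing a free subsemigroup of rank two, then $\mathrm{DLP}_{\mathrm F}\simeq_G\mathrm{NLP}^1$.*

*Proof.* By Theorem 1 we may assume that $G$ is amenable. Fix $\Phi\in\mathrm{DLP}_{\mathrm F}$. Let $\mathcal K$ consist of the isomorphic copies of traces $\mathrm{Tr}(\mathbb B,Q')$, where $\mathbb B\models\Phi$ is a colouring of some group generated by $S$, and $Q'$ is infinite and rich.

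A frame is a Cayley frame iff every word that fixes one vertex fixes all vertices. This condition is arithmetical, as are richness and the definition of the trace. By Lemma 1, $\mathcal K$ is $\Sigma^1_1$.

Let $\Psi\in\mathrm{NLP}^1$ guess $Q$, check that it is good, and run the test of Lemma 5 for $\mathrm{Tr}(\mathbb A,Q)\in\mathcal K$, with $c$ from Lemma 6. Goodness can be checked because it consists of reachability conditions: guess a root in $Q$, and use path expressions for the rest.

"$\Psi\Rightarrow\Phi$": If $\mathbb A\models\Psi$, then by Lemmas 5 and 7, $\mathbb A$ is isomorphic to a model of $\Phi$.

"$\Phi\Rightarrow\Psi$": Suppose $\mathbb A\models\Phi$. Apply Lemma 6 to the following countably many pairs $(T,E)$.

- For each $P$, each state and each direction, let $T$ be the set of vertices visited by the corresponding half-orbit after at least one step, and let $E=\{1\}$. The set $T$ is infinite by freeness.
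- For each $h$ and $s$, let $T=G$, and let $E$ be the union of the geodesics from $1$ labelled $w_h$ and $w_{hs}$.

The resulting set $Q$ is infinite, good, rich and $c$-thin. So $\mathrm{Tr}(\mathbb A,Q)\in\mathcal K$, and $\mathbb A\models\Psi$ by Lemma 5. ∎

*Remark 1.* No computability assumption on $G$ is needed. The proofs of Theorems 1 and 2 use nothing about $\Phi$ except Lemma 1. Over these frames, $\mathrm{NLP}^1$ therefore defines the restriction of every $\Sigma^1_1$ class to the colourings.

## 6 Structures with Small Boundaries

We turn to lower bounds. For two colourings $\mathbb A,\mathbb A'$ of a frame, their *hybrid along $X$* agrees with $\mathbb A$ on $X$ and with $\mathbb A'$ elsewhere. The next lemma covers all normal programs with unary predicates, including those with inequalities and disconnected rule bodies.

**Lemma 8.** *For each frame and each $\Psi\in\mathrm{NLP}^1$ there is a constant $C$ with the following property. If $1\le m=|\partial X|<\infty$, the colourings satisfying $\Psi$ fall into at most $(m+1)^{Cm}$ classes, such that the hybrid along $X$ of any two members of a class satisfies $\Psi$.*

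*Proof.* Let $\Psi=\exists\tau\,\mathrm{SM}(\Pi)$. Simulate nullary predicates by unary predicates that are constant on $V$. Since $S$ consists of permutations, equalities between terms in different variables can be removed by substitution. Every rule body then has the form
$$\beta_1(x_1)\wedge\dots\wedge\beta_k(x_k)\wedge I,$$
where each $\beta_j$ is a conjunction of literals in one variable, $I$ consists of inequalities between terms in different variables, and the head contains no variable but $x_1$.

Let $t$ bound the number of inequalities in a rule, and let $\rho$ bound the lengths of the words in terms. Put $N(x)=B(x,\rho)$, and let $B$ be the set of vertices within distance $2\rho$ of $\partial X$. Then $|B|=O(m)$, and every $N(x)$ is contained in $X$, in $V\setminus X$, or in $B$.

*Records.* Let $\mathbb M$ be a stable model of $\Pi$. The *stage* of a true intensional atom is the step at which the reduct derives it. A *witness* for $\beta$ is a vertex satisfying it. Its stage is the largest stage of the positive intensional atoms of $\beta$ there, or $0$ if there are none. For each $\beta$ in $\Pi$, list $t+1$ witnesses of least stage, or all witnesses if there are fewer. This gives a tuple $\bar c$ of bounded length.

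When the other variables are fixed, each inequality excludes one value of $x_j$. Changing the variables one at a time therefore gives:

(∗) In any instance with true body, $x_2,\dots,x_k$ can be moved to listed witnesses, keeping the body true and without increasing their stages.

Let $D$ list the vertices $c_iw$ for all words $w$ of length at most $\rho$, followed by a fixed enumeration of $B$. The *record* of $\mathbb M$ specifies:

- the number of listed witnesses for each $\beta$;
- which entries of $D$ are equal, and which lie in $X$;
- which atoms hold at each entry;
- the relative order, with ties, of the stages of the true intensional atoms at these entries.

As $D$ has length $O(m)$, there are at most $(m+1)^{Cm}$ records. Classify each colouring by the record of one of its stable expansions.

*Gluing.* Let $\mathbb M,\mathbb M'$ have the same record, and let $\mathbb H$ be their hybrid. Apply strictly increasing maps to the stages of the two models, so that corresponding atoms on $D$ and $D'$ receive equal natural numbers. Call the new values *ranks*. Atoms of $\mathbb H$ inherit their ranks from $\mathbb M$ on $X$ and from $\mathbb M'$ elsewhere. Put $d_i=c_i$ if $c_i\in X$, and $d_i=c_i'$ otherwise.

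*Claim.* If $N(x)$ meets $X$, then $(x,\bar c)$ in $\mathbb M$ and $(x,\bar d)$ in $\mathbb H$ satisfy the same literals with words of length at most $\rho$, and corresponding atoms have equal ranks. The same holds for $(x,\bar c')$ in $\mathbb M'$ if $N(x)$ meets $V\setminus X$.

To see this, define $\varepsilon$ on $X\cup D$ as the identity on $X$, and let it send each entry of $D$ outside $X$ to the corresponding entry of $D'$. Since the records agree, $\varepsilon$ is well defined and injective, fixes $B$ pointwise, and preserves truth values and ranks from $\mathbb M$ to $\mathbb H$. It fixes $N(x)$, which lies in $X$ or in $B$. Moreover $\varepsilon(c_iw)=d_iw$, whether $N(c_i)$ lies in $X$, in $V\setminus X$ or in $B$. This proves the first statement, and the second is symmetric.

*$\mathbb H$ satisfies the rules.* Take an instance whose body is true in $\mathbb H$, and let $j\ge2$. If fewer than $t+1$ witnesses are listed for $\beta_j$, then the lists in both models are complete. By the Claim, the value of $x_j$ is then already in $\bar d$. Otherwise $\bar d$ contains $t+1$ distinct witnesses for $\beta_j$ in $\mathbb H$. So we can move $x_2,\dots,x_k$ into $\bar d$, keeping the body true. The Claim transfers this instance to $\mathbb M$ or $\mathbb M'$. Its head is true there, and hence in $\mathbb H$.

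*$\mathbb H$ is stable.* Take a true intensional atom at a vertex $y$, say with $y\in X$. In $\mathbb M$ it is the head of an instance with true body whose positive intensional atoms have smaller rank. By (∗), we may assume that $x_2,\dots,x_k$ take values in $\bar c$. The value $x$ of $x_1$ satisfies $y\in N(x)$, so the Claim transfers this instance to $\mathbb H$. By induction on rank, the reduct of $\mathbb H$ derives every true intensional atom. ∎

**Theorem 3.** *If $\mathrm{DLP}_{\mathrm F}\simeq_{\mathbb F}\mathrm{NLP}^1$, there is a constant $C$ such that*
$$\min(|X|,|V\setminus X|)\le C\,m\log_2(m+1)$$
*whenever $1\le m=|\partial X|<\infty$. In particular, $\mathbb F$ is one-ended.*

*Proof.* Consider the following property of unary predicates $O,U,U',P$. The set $O$ is a singleton $\{o\}$, the sets $U$ and $U'$ are finite, and $P$ spells the same binary word on $U$ and on $U'$. Here vertices are ordered by the shortlex-least words that lead to them from $o$.

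This property is $\Sigma^1_1$. By Lemma 3 it is definable in $\mathrm{NLP}^2$, since constraints can say that a binary predicate is a partial injection. By hypothesis it is definable in $\mathrm{NLP}^1$.

Fix $o$ and $n$-element sets $U\subseteq X$ and $U'\subseteq V\setminus X$. The $2^n$ binary words give $2^n$ models, and the hybrid of two different ones is not a model. Lemma 8 gives $2^n\le(m+1)^{Cm}$. ∎

*Remark 2.* The bound cannot be improved to $o(m\log m)$. The lamplighter group $\mathbb Z_2\wr\mathbb Z$ satisfies the hypothesis of Theorem 2. With the standard generators, let $X$ consist of the elements whose lit lamps and lamplighter all lie in $[1,n]$. Then $|X|=n2^n$ and $|\partial X|=2^{n+1}$.

The property used in Theorem 3 needs no disjunction once binary predicates are available. The next theorem shows that disjunction alone can be the obstacle.

**Theorem 4.** *Let $G$ be a one-ended finitely generated virtually nilpotent group. There is a program $\Pi$, with only unary predicates and one disjunctive rule, such that $\mathrm{SM}(\Pi)$ is not equivalent over $G$ to any formula in $\mathrm{NLP}^1$.*

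*Proof.* The group $G$ is not virtually cyclic, so it contains $u,v$ generating a copy of $\mathbb Z^2$. Indeed, take a nontrivial central element $u$ of a torsion-free nilpotent subgroup of finite index. The quotient of that subgroup by $\langle u\rangle$ is infinite, so it has an element of infinite order, which lifts to $v$.

Put $w=(uv)^{-1}$. Let $\Pi$ consist of the rules $\neg R(x)\to T_i(x)$ for $0\le i\le3$, together with
$$\begin{aligned}
\neg P(x)&\to T_0(x), & T_1(x)&\to T_0(x),\\
\neg W(x)\wedge T_1(xu)&\to T_1(x), & W(x)\wedge T_2(x)&\to T_1(x),\\
P(x)\wedge T_2(xv)&\to T_2(x), & T_3(x)\wedge T_2(xv)&\to T_2(x),\\
T_0(x)\wedge T_3(xw)&\to T_3(x), & \neg\,x=y&\to T_0(x)\vee T_0(y).
\end{aligned}$$

Consider colourings in which $R$ is finite and every $T_i$ is all of $G$. Such a colouring fails to be stable iff some nonempty set of intensional atoms can be omitted without violating a rule.

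Read backwards, the rules say that each omitted atom lies over $R$ and has an omitted successor in the following process.

- From $T_0(x)$, which requires $x\in P$, pass to $T_1(x)$.
- In $T_1$, move by $u$ until $W$ is reached, and then pass to $T_2$.
- In $T_2$, move by $v$, or pass to $T_3$ at a vertex outside $P$.
- In $T_3$, move by $w$, or pass to $T_0$.

The disjunctive rule says that at most one $T_0$-atom is omitted.

Since $R$ is finite, every phase ends, so the process returns to the same atom $T_0(x)$. Thus $xu^iv^jw^k=x$, where $i\geq0$ is least with $xu^i\in W$. This forces $i=j=k$. The passage to $T_3$ therefore takes place at $\mu(x)=x(uv)^i$. Conversely, the atoms on such a loop can be omitted. So the colouring is unstable iff some $x\in P$ has $\mu(x)$ defined, $\mu(x)\notin P$, and its whole loop inside $R$.

Let $X$ be finite and nonempty. In each left coset of $\langle u,v\rangle$ that meets $X$, choose coordinates $gu^pv^q$ in which $p+q<0$ on $X$. Let $W$ consist of the lines $p+q=0$ in these cosets. For $p+q<0$, the map $\mu$ is the reflection $(p,q)\mapsto(-q,-p)$. For $p+q>0$ it is undefined. Let $R$ be the union of the loops of the vertices in $X$.

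For each $Y\subseteq X$, the colouring with $P=Y\cup\mu(Y)$ is stable. The hybrid of the colourings for $Y$ and $Y'$ has $P=Y\cup\mu(Y')$, and it is unstable if $Y\not\subseteq Y'$. If $\mathrm{SM}(\Pi)$ had an equivalent in $\mathrm{NLP}^1$, Lemma 8 would give
$$|X|\le C\,|\partial X|\log_2(|\partial X|+1)$$
for all such $X$.

However, $G$ has polynomial growth [Wolf, 1968]. The product $\prod_{j\le r}(1+j^{-1/2})$ grows faster than every polynomial, so infinitely many balls $X=B(1,r)$ satisfy $|\partial X|\le|X|/\sqrt r$. For these balls the right-hand side is $O(|X|\log r/\sqrt r)$, a contradiction. ∎

A finitely generated linear group is virtually solvable, hence elementary amenable, or contains a nonabelian free subgroup [Tits, 1972]. A finitely generated elementary amenable group is virtually nilpotent or contains a free subsemigroup of rank two [Chou, 1980]. Combining these facts with Theorems 1–4 gives the classification.

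**Corollary 1.** *Let $G$ be an infinite finitely generated group that is linear, elementary amenable or nonamenable. Then $\mathrm{DLP}_{\mathrm F}\simeq_G\mathrm{NLP}^1$ iff $G$ is one-ended and not virtually nilpotent.*

For one-ended groups of these kinds, disjunction is eliminable either from all programs or not even from the monadic ones.

**Corollary 2.** *If $G$ is as in Corollary 1 and is one-ended, the following are equivalent:*

1. $\mathrm{DLP}^0\le_G\mathrm{NLP}^1$;
2. $\mathrm{DLP}^1\simeq_G\mathrm{NLP}^1$;
3. $\mathrm{DLP}_{\mathrm F}\simeq_G\mathrm{NLP}^1$;
4. *$G$ is not virtually nilpotent.*

## 7 Related Works and Conclusion

Over Herbrand structures with function symbols, normal and disjunctive programs define the same queries [Schlipf, 1995; Eiter and Gottlob, 1997]. Lemma 1 is the compactness argument underlying that result. Zhang and Zhang [2013; 2017] treated all infinite structures, using auxiliary predicates of higher arity. Zhou [2015] separated the two languages when no auxiliary predicates are allowed. Theorems 1 and 2 lower the auxiliary arity to one on the frames they cover, and Theorems 3 and 4 show that some geometric hypothesis is unavoidable.

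The closest results outside logic programming concern tilings of groups. Barbieri et al. [2021] use disjoint rays in nonamenable groups to make room for computation. They show that, on products of two nonamenable finitely generated groups, every effectively closed action is a factor of a subshift of finite type. This property fails for $F_2\times\mathbb Z$ and, under mild computability assumptions, for all infinite amenable groups; see also [Aubrun et al., 2017]. Logic programs can additionally mark a vertex and use least fixed points, which is why they reach further. Bartholdi and Salo [2022] simulate the plane on the lamplighter group, and Jeandel and Theyssier [2013] relate subshifts to monadic logic. To our knowledge, the expressive completeness in Theorems 1 and 2 has not been shown before.

Several ingredients have earlier sources. The flow argument in Lemma 4 is the standard form of nonamenability found in [Block and Weinberger, 1992]. The use of acyclicity to compare permutations, which underlies Lemma 2 and the logarithm in Lemma 8, appears in the work of Kari and Moore [2001] on picture languages. Lemma 3 evaluates formulae as in cylindric algebra, and is in the spirit of Grandjean's [1990] reductions to unary functions. Theorem 4 combines saturation [Eiter et al., 1997] with the mirror argument for sofic shifts [Aubrun et al., 2017].

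The classification does not cover every group. The remaining case consists of the one-ended amenable groups that have no free subsemigroup of rank two and are not virtually nilpotent. For these we have only the necessary condition of Theorem 3, and we do not know whether it is sufficient. For groups with several ends, the full collapse fails, but we have not determined when $\mathrm{DLP}^1\simeq_G\mathrm{NLP}^1$.
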